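# Quantum Algorithms for Multi-Objective Reinforcement Learning with a Generative Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent often has several objectives and does not know in advance how they will be weighted. We ask how many quantum queries to a simulator are needed to solve a discounted Markov decision process (MDP) with $k$ rewards for all weightings at once. Classically, any fixed number of rewards costs the same as one, up to logarithms. We show that the quantum cost has two thresholds. For $S$ states, $A$ actions, effective horizon $\Gamma$ and accuracy $\epsilon=O(1/\sqrt\Gamma)$, our algorithm makes
$$\widetilde O\Big(SA\;\Gamma^{\max\{\frac12,\frac{k-2}{k+2}\}}\,(\Gamma/\epsilon)^{\max\{1,\frac{2k-2}{k+2}\}}\Big)$$
queries. We prove a matching lower bound for finding policies when $A$ is constant and $S$ is large. Thus four objectives cost no more than one. The quadratic speedup in the relative accuracy $\epsilon/\Gamma$ starts to erode at five objectives, and the quadratic speedup in the horizon at seven.

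## 1 Introduction

An MDP rarely comes with one agreed reward. A controller may have to trade speed against energy and risk, at rates that are fixed only later. Multi-objective reinforcement learning therefore asks for a good policy for every weighting of several rewards [BN08].

For a single reward, quantum computers need far fewer calls to a simulator. Wang, Sundaram, Kothari, Kapoor and Roetteler [WSK+21] reduced the cost per state–action pair from $\Gamma^3/\epsilon^2$ to $\Gamma^{1.5}/\epsilon$. Their algorithm estimates the mean of the current value function, so its queries depend on the reward. Classical samples have no such dependence, and one batch serves every weighting.

In this paper, we determine how much of the speedup survives when all weightings must be solved together.

### 1.1 Problem Setup

We consider an MDP with $S$ states, $A$ actions, discount factor $\gamma$ and horizon $\Gamma=(1-\gamma)^{-1}$. The rewards $r_1,\dots,r_k\in[0,1]^{SA}$ are known, and $k\ge2$ is a constant. The transition probabilities $p(s'|s,a)$ are available only through the quantum generative model (Section 2.3). We count only queries.

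For a probability vector $w\in\mathbb R^k$, let $v_w^\pi$ be the value of policy $\pi$ under the reward $\sum_i w_ir_i$. Let $v_w^*$ and $q_w^*$ be the optimal value function and Q-function. The function $w\mapsto v_w^*[s]$ determines the Pareto frontier of the returns that randomized policies can achieve from $s$.

After its last query, the algorithm must output a classical description of measurable maps $w\mapsto\hat\pi_w,\hat v_w,\hat q_w$. With probability at least $1-\delta$, they must satisfy
$$\|v_w^*-v_w^{\hat\pi_w}\|\le\epsilon,\qquad \|v_w^*-\hat v_w\|\le\epsilon,\qquad\|q_w^*-\hat q_w\|\le\epsilon\qquad\text{for all }w. \tag{1}$$
Here $\|\cdot\|$ is the infinity norm and $0<\epsilon\le\Gamma$.

### 1.2 Main Results

Define
$$\theta=\max\Big\{1,\frac{2k-2}{k+2}\Big\},\qquad \alpha=\max\Big\{\frac12,\frac{k-2}{k+2}\Big\},\qquad N_k=\Gamma^\alpha(\Gamma/\epsilon)^\theta .$$
The classical cost corresponds to $\alpha=1$ and $\theta=2$.

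| Objectives | Classical cost per pair | Quantum cost per pair, $N_k$ |
|---|---|---|
| $k\le4$ | $\Gamma^3/\epsilon^2$ | $\Gamma^{3/2}/\epsilon$ |
| $k=5$ | $\Gamma^3/\epsilon^2$ | $\Gamma^{23/14}/\epsilon^{8/7}$ |
| $k=6$ | $\Gamma^3/\epsilon^2$ | $\Gamma^{7/4}/\epsilon^{5/4}$ |
| $k\ge7$ | $\Gamma^3/\epsilon^2$ | $\Gamma^{3-\frac{10}{k+2}}/\epsilon^{2-\frac6{k+2}}$ |

*Table 1. Queries per state–action pair for finding all the policies. The entries are tight up to logarithms when $A\ge2$ is constant, $\epsilon\le c/\sqrt\Gamma$ and $S\ge CN_k$, for constants $c,C$ depending on $k$.*

Our algorithm achieves (1) with $\widetilde O(SA(N_k+\Gamma^2))$ queries for all parameter values (Theorems 2 and 3). For $k\le4$, this is the complexity of the single-reward algorithm SolveMdp1 of [WSK+21].

Policies require $\widetilde\Omega(SN_k)$ queries (Theorem 4). The same theorem shows that the exponent $\theta$ is optimal for values and Q-functions, and that $\alpha$ is optimal for values when $k\le6$. We do not settle the dependence on $A$ for policies and values, or the dependence on $\Gamma$ for values when $k\ge7$.

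### 1.3 Technical Overview

Put $m=k-1$. We parametrize weightings by $\lambda\in\mathbb R^m$ and rescale values to have size at most one. The optimal value $V_\lambda$ is then convex and Lipschitz in $\lambda$.

**Correcting an empirical model.** Our algorithm, SolveAll, keeps a convex approximation $u$ of $V$ and halves its error in each epoch. A small empirical model handles the difference $V-u$. Almost all the work lies in the subroutine EstAll, which estimates the next-state mean of $u_\lambda$ for all $\lambda$ together. The notation below is defined in Section 2.

> **Algorithm 1: SolveAll**
>
> 1. Set $u\gets0$.
> 2. For $t=1,\dots,T$:
>    - (a) Set $\eta\gets2^{1-t}$. Take a grid $\Lambda\subset\mathcal B_t$ that comes within $\ell_1$-distance $\eta/100$ of every point of $\mathcal B_t$.
>    - (b) Use EstAll to obtain lower estimates $x_\lambda$ of $Pu_\lambda$ for all $\lambda\in\Lambda$.
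>    - (c) Form an empirical transition matrix $\hat P$ from $\widetilde O(\Gamma^2)$ fresh samples per pair.
>    - (d) For each $\lambda\in\Lambda$, solve $\hat q_\lambda=\bar r_\lambda+\gamma x_\lambda+\gamma\hat P(\hat v_\lambda-u_\lambda)$, where $\hat v_\lambda[s]=\max_a\hat q_\lambda[s,a]$. Let $\hat\pi_\lambda$ be greedy for $\hat q_\lambda$.
>    - (e) Replace $u$ by a regular family within $\eta/8$ of $\hat v$ on $\Lambda$. Abort if there is none.
> 3. Answer $w$ using the last grid's point nearest to $T(w_1,\dots,w_m)$, with values multiplied by $2k\Gamma$.

**The threshold at four.** At scale $h$, a convex function has about $h^{-m}$ local coefficients. Each has size at most $h$ and typical size $h^2$, so its variance is at most about $h^3$. With $N$ queries, quantum multivariate mean estimation gives error $h^{(3-m)/2}/N$, which is at most $1/N$ when $m\le3$. For larger $m$, sampling does better at fine scales, and balancing the two methods gives $\theta$.

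**Total variance.** The coefficients must be taken on cells adapted to the function being estimated. These cells change along a trajectory, so the usual total variance bound does not apply. Lemma 1 is a version that allows this.

**The threshold at six.** A large coefficient at a fine scale forces an unusually large coefficient at a coarser scale. Along a trajectory, this happens with probability about $1/\Gamma$ per step. We reach these rare transitions by amplitude amplification. However, different coarse cells can have different rare transitions, and for $m>5$ the number of cells outweighs their small height.

**Lower bound techniques.** We hide bits in the kinks of many ridge functions, and place independent copies of this construction in up to $\Gamma$ regions of the weight space. Under any one weighting, the agent ignores all copies but one. It therefore keeps making decisions for about $\Gamma$ steps, and its mistakes add up.

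### 1.4 Related Work

Zhou, Chen and Gu [ZCG20] gave a classical $\widetilde O(kSA\Gamma^3/\epsilon^2)$ bound for all the Q-functions. Wang [Wan26] obtained near-minimax classical bounds, including the dependence on $k$. For fixed $k$, the classical column of Table 1 also follows from [AMK12, LWC+20] and a union bound.

Quantum work in the generative model since [WSK+21] includes other horizon models [ADL25, LHA+25] and Doriguello's $\widetilde O(S\sqrt A\,\Gamma^{2.5}/\epsilon)$ algorithm [Dor26]. All of these treat one reward. Repeating such an algorithm over an $(\epsilon/\Gamma)$-grid of weights loses the speedup in $\epsilon$ already at $k=2$. We know of no earlier quantum bounds specific to problem (1).

Several of our ingredients are borrowed. Epochs and one-sided estimates come from [SWW+18, WSK+21], total variance from [AMK12], and the leave-one-out argument from [AKY20]. Our quantum primitive is due to Cornelissen, Hamoudi and Jerbi [CHJ22]. Wiegand [Wie04] used multilevel quantum estimation for smooth parametric integrals. Our cells are variants of Macbeath regions [ELR70, AFM17], and we count them using the log-Laplace transform in the manner of Klartag [Kla06]. The exponent $(2k-2)/(k+2)$ is known from the approximation of zonoids by zonotopes [BLM89, Mat96], which also suggested our use of ridge functions.

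## 2 Preliminaries

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm and $\operatorname{avg}_E$ for the uniform average over $E$. Inequalities between vectors are entrywise. All constants may depend on $k$.

Let $T=\lceil\log_2(2k\Gamma/\epsilon)\rceil+1$. The symbol $\lesssim$ hides a factor $T^{O(1)}$, while $\widetilde O$ also hides logarithms of $S$, $A$, $\Gamma$ and $1/\delta$. The algorithm makes polynomially many estimates, so at logarithmic cost they all succeed together with probability $1-\delta$. We write "with high probability" for this event.

### 2.2 MDP Preliminaries

Let $(Pf)[s,a]=\sum_{s'}p(s'|s,a)f[s']$ and $(P^\pi q)[s,a]=\sum_{s'}p(s'|s,a)q[s',\pi(s')]$. Put $\Phi_\pi=(I-\gamma P^\pi)^{-1}$. The matrix $\Phi_\pi/\Gamma$ is stochastic.

For $\lambda\in\mathbb R^m$, define the reward
$$\bar r_\lambda=\frac1{2k\Gamma}\Big(r_k+\frac1T\sum_{i\le m}\lambda_i(r_i-r_k)\Big).$$
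Denote its policy values by $V^\pi_\lambda,Q^\pi_\lambda$ and its optimal values by $V_\lambda,Q_\lambda$. At $\lambda=T(w_1,\dots,w_m)$ we have $V_\lambda=v_w^*/(2k\Gamma)$. Let $\mathcal B_t=[-2T+t,\,2T-t]^m$. Then $\|V_\lambda\|\le1$ on $\mathcal B_0$, and $\mathcal B_T$ contains all the weightings.

A function on $\mathbb R^m$ is *regular* if it is a maximum of finitely many affine functions with slopes in $[-1,1]^m$. A family $u_\lambda\in\mathbb R^S$ is regular if each entry is. Since $V^\pi_\lambda$ is affine in $\lambda$, the family $V$ is regular.

A vector $X\ge0$ is *$\pi$-excessive* if $\gamma(PX)[s,\pi(s)]\le X[s]$ for all $s$. By the Bellman equations, $V_\lambda-V^\pi_\lambda$ is $\pi$-excessive for every $\lambda$. So is the value of $\pi$ under any nonnegative reward.

Let $\varphi(x)=x^2/(1+|x|)$. This function is even and convex, and $\varphi(cx)\le c^2\varphi(x)$ for $c\ge1$. Also $\log(1+x)\le x-\varphi(x)/2$ for $x>-1$.

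**Lemma 1 (Total variance with moving weights).** *Let $X_y\in[0,B]^S$ be $\pi$-excessive vectors, indexed measurably by a probability space, and let $b>0$. Let $\nu_{s,a}$ have density proportional to $(1+(PX_y)[s,a])^{-b}$, and put*
$$f[s,a]=\mathbb E_{y\sim\nu_{s,a}}\,\mathbb E_{s'\sim p(\cdot|s,a)}\ \varphi\!\left(\frac{X_y[s']-(PX_y)[s,a]}{1+(PX_y)[s,a]}\right).$$
*Then $\Phi_\pi f\le2\log(1+B)$.*

*Proof.* For a function $g\ge0$ of $y$, let $\Psi(g)=-\frac1b\log\mathbb E_y(1+g)^{-b}$. This functional is increasing. The inequality $1+\gamma g\ge(1+g)^\gamma$ and Jensen's inequality give $\Psi(\gamma g)\ge\gamma\Psi(g)$. So $\psi[s,a]:=\Psi((PX_\cdot)[s,a])$ satisfies $\gamma\psi[s',\pi(s')]\le\Psi(X_\cdot[s'])$.

Write $x$ for the argument of $\varphi$ in the statement. By Jensen's inequality,
$$\Psi(X_\cdot[s'])-\psi[s,a]=-\tfrac1b\log\mathbb E_{\nu_{s,a}}(1+x)^{-b}\le\mathbb E_{\nu_{s,a}}\log(1+x).$$
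Now average over $s'$. Since $x$ has mean zero, we get $\gamma P^\pi\psi-\psi\le-f/2$. Hence $\Phi_\pi f\le2\psi\le2\log(1+B)$. ∎

### 2.3 Quantum Preliminaries

As in [WSK+21], a query applies a unitary
$$\mathcal G:\ |s,a\rangle|0\rangle\mapsto|s,a\rangle\sum_{s'}\sqrt{p(s'|s,a)}\,|s'\rangle|\psi_{s',s,a}\rangle$$
or its inverse. The states $|\psi_{s',s,a}\rangle$ are arbitrary. Measuring the output gives a classical sample. In the next theorem, the last register is treated as part of the sample point.

**Theorem 1 ([CHJ22, Theorem 3.4]).** *Given a quantum sampler for a random vector in $\mathbb R^d$ with covariance $\Sigma$, its mean can be estimated to $\ell_\infty$-error $\sqrt{\operatorname{Tr}\Sigma}/N$, with probability $1-\delta$, using $N\operatorname{polylog}(N,d,1/\delta)$ queries.*

We also use three standard consequences of amplitude amplification [BHMT02]:

- A sample conditioned on an event of probability $\rho$ costs $O(1/\sqrt\rho)$ expected queries.
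- A unique marked item among $n$ can be found with certainty in $O(\sqrt n)$ queries.
- If at most $t\ge1$ of $n$ items are marked, all can be found with probability $0.99$ in $O(\sqrt{nt})$ queries.

## 3 Analysis of the Quantum Algorithm

### 3.1 Quantum Mean Estimation on Rare Events

**Lemma 2.** *Fix $(s,a)$. Let $g_1,\dots,g_d\in[-B,B]^S$ have standard deviations $\sigma_l$ under $p(\cdot|s,a)$. Suppose they vanish outside a known set of probability at most $\rho$, where $\rho\in[N^{-2},1]$ is known. With $\widetilde O(N)$ queries we can output estimates of all their means, together with error bars $\beta_l$ that are valid with high probability and satisfy*
$$\beta_l=O\Big(\big(\sigma_l+B/\sqrt N\big)\min\Big\{\frac{\sqrt d}N,\ \frac{\rho^{1/4}}{\sqrt N}\Big\}\Big).$$

*Proof.* Apply the multiplicative Chernoff bound to $(g_l[s']-g_l[s''])^2/2$ for $\widetilde O(N)$ independent pairs of samples. This gives numbers $\hat\sigma_l\ge\sigma_l$ with $\hat\sigma_l=\Theta(\sigma_l+B/\sqrt N)$, from which we compute the error bars. Theorem 1, applied to $(g_l/\hat\sigma_l)_l$, gives the first term of the minimum.

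For $\rho>1/2$, the second term follows from sampling and Bernstein's inequality. Otherwise $(\mathbb Eg_l)^2\le\rho\,\mathbb Eg_l^2$, so $\mathbb Eg_l^2\le2\sigma_l^2$. Use an independent coin to enlarge the given set to an event of probability $\rho'\in[\rho,2\rho]$. Draw $\widetilde O(N\sqrt\rho)$ samples conditioned on that event, at a cost of $\widetilde O(N)$ queries.

The conditional second moment of $g_l$ is at most $2\sigma_l^2/\rho'$. By Bernstein's inequality, $\rho'$ times the empirical mean has error $O(\sigma_l\rho^{1/4}/\sqrt N+B\sqrt\rho/N)$. Finally, Theorem 1 estimates $\rho'$ to within $\sqrt\rho/N\le\rho$. Using this estimate in place of $\rho'$ at most doubles the error and adds $O(\sigma_l/N)$. This suffices because $1/N\le\rho^{1/4}/\sqrt N$. ∎

### 3.2 Cells Adapted to a Convex Function

Let $\mu$ be a regular function and put $h_j=256^{-j}$. Define
$$D(\lambda,y)=\mu(\lambda+y)+\mu(\lambda-y)-2\mu(\lambda),$$
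$$K_j(\lambda)=\big\{y:\ |y|\le h_j,\ \ D(\lambda,(h_i/h_j)y)\le h_i^2\ \text{ for }0\le i\le j\big\}.$$
Each $K_j(\lambda)$ is a symmetric convex body, and $K_j(\lambda)\subseteq(h_j/h_i)K_i(\lambda)$ for $i\le j$. For a centrally symmetric body $E$, we write $\frac12E$ for its dilate about its center.

**Lemma 3.** *Let $\Lambda\subset\mathcal B_0$ be finite and $J=O(T)$. There is a forest with levels $0,\dots,J$ and $\lesssim h_j^{-m}$ nodes on level $j$, with the following property. Each node $z$ carries a centrally symmetric convex body $E_z$, and each $\lambda\in\Lambda$ has a root-to-leaf path $z_0,\dots,z_J$ such that*
$$\lambda+\tfrac1{256}K_j(\lambda)\subseteq\tfrac12E_{z_j},\qquad E_{z_j}\subseteq\lambda+K_j(\lambda). \tag{2}$$

*Proof.* We first show that the bodies vary slowly:
$$\lambda'-\lambda\in\tfrac1{16}K_j(\lambda)\quad\Longrightarrow\quad\tfrac14K_j(\lambda)\subseteq K_j(\lambda')\subseteq4K_j(\lambda). \tag{3}$$
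Let $M=\{y:D(\lambda,y)\le t\}$, and subtract from $\mu$ a supporting affine function at $\lambda$. Then $0\le\mu\le t/2$ on $\lambda+M/2$. So $D(\lambda',y)\le t$ whenever $\lambda'-\lambda$ and $y$ lie in $M/4$. Taking $t=h_0^2,\dots,h_j^2$ shows that $\lambda'-\lambda\in K_j(\lambda)/4$ implies $K_j(\lambda)/4\subseteq K_j(\lambda')$. Applying this again with $\lambda$ and $\lambda'$ exchanged gives (3).

Next we show that
$$\int_{[-2T-1,\,2T+1]^m}\frac{d\lambda}{\operatorname{vol}K_j(\lambda)}\lesssim h_j^{-m}. \tag{4}$$
The convex conjugate $\mu^*$ is finite exactly on a polytope in $[-1,1]^m$. Integrating over that polytope, within its affine hull, define
$$f_t(\lambda)=t\log\int\exp\big((\langle g,\lambda\rangle-\mu^*(g))/t\big)\,dg .$$
Then $\nabla f_t=\mathbb Eg\in[-1,1]^m$ and $\nabla^2f_t=\operatorname{Cov}(g)/t$. Here $g$ has density proportional to $e^{-U(g)}$, where
$$U(g)=\big(\mu(\lambda)+\mu^*(g)-\langle g,\lambda\rangle\big)/t.$$
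The function $U$ is convex and nonnegative, and it vanishes at any $g_0\in\partial\mu(\lambda)$.

Let $C=\{U\le1\}$. By convexity, $\operatorname{vol}\{U\le x\}\le x^m\operatorname{vol}C$ for $x\ge1$, so the density of $g$ is $\Omega(1/\operatorname{vol}C)$ on $C$. By John's theorem, the standard deviation of $\langle g,y\rangle$ is therefore at least a constant times the range of $\langle\cdot,y\rangle$ on $C$.

Suppose $D(\lambda,y)\ge t$. Let $b_\pm=\mu(\lambda\pm y)-\mu(\lambda)\mp\langle g_0,y\rangle\ge0$, and pick $g_+\in\partial\mu(\lambda+y)$. Then $\langle g_+-g_0,y\rangle=b_++tU(g_+)$. The point $g=g_0+(g_+-g_0)/\max\{1,U(g_+)\}$ thus lies in $C$ and has $\langle g-g_0,y\rangle\ge\min\{b_+,t\}$. The same argument applies to $-y$. Since $b_++b_-\ge t$, the range is at least $t$. We conclude that
$$D(\lambda,y)\ge t\quad\Longrightarrow\quad y^{\mathsf T}\nabla^2f_t(\lambda)\,y=\Omega(t).$$

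Now put $F=|\lambda|^2/2+\sum_{i\le j}f_{h_i^2}$. For a small constant $c$, the ellipsoid $\{y:y^{\mathsf T}\nabla^2F(\lambda)y<ch_j^2\}$ lies in $K_j(\lambda)$. Hence $1/\operatorname{vol}K_j(\lambda)=O(h_j^{-m}\sqrt{\det\nabla^2F(\lambda)})$. The map $\nabla F$ is injective and sends the box in (4) into a box of side $O(T)$, so $\int\det\nabla^2F=O(T^m)$. Cauchy–Schwarz gives (4).

Finally, we build the forest. Let $\kappa=10^{-5}$. For level $j$, take a maximal set $Z_j\subseteq\Lambda$ such that the sets $z+\kappa K_j(z)$ are disjoint. By (3), each of these sets contributes $\Omega(1)$ to (4), so $|Z_j|\lesssim h_j^{-m}$.

For every $\lambda'\in\Lambda$, the set $\lambda'+\kappa K_j(\lambda')$ meets $z+\kappa K_j(z)$ for some $z\in Z_j$. Fix one such $z$ and call it the level-$j$ neighbor of $\lambda'$. Using (3) at a common point gives $K_j(z)\subseteq16K_j(\lambda')$, and so $z-\lambda'\in17\kappa K_j(\lambda')$.

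The leaf of $\lambda$ is its level-$J$ neighbor. The parent of a node on level $j+1$ is its level-$j$ neighbor. Downward induction with (3) gives $z_j-\lambda\in70\kappa K_j(\lambda)$, since $70/256+4\cdot17\le70$. Then $E_z=z+K_j(z)/16$ satisfies (2), again by (3). ∎

Let $A_zf$ be the $L^2(E_z)$-projection of $f$ onto the affine functions, and let $\operatorname{osc}_zf=\operatorname{avg}_{E_z}|f-A_zf|$. We use two standard estimates:
$$\sup_{E_z}|A_zf|=O(\operatorname{avg}_{E_z}|f|),\qquad\quad \sup_{\frac12E_z}|f|=O(\operatorname{avg}_{E_z}|f|)\ \text{ for convex }f. \tag{5}$$
Both are affine invariant, so by John's theorem their constants depend only on $m$.

**Lemma 4.** *If $f$ is convex and $\lambda$ has path $z_0,\dots,z_J$, then for $i\le j$,*
$$|f(\lambda)-A_{z_j}f(\lambda)|=O\big((h_j/h_i)\operatorname{osc}_{z_i}f\big).$$

*Proof.* Let $g=f-A_{z_i}f$. By (2) and (5), $|g|=O(\operatorname{osc}_{z_i}f)$ on $\lambda+K_i(\lambda)/256$. This settles the case $j=i$.

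For $j>i$, we have $E_{z_j}\subseteq\lambda+(h_j/h_i)K_i(\lambda)$ and $h_j/h_i\le1/256$. Convexity along lines through $\lambda$ gives $|g-g(\lambda)|=O((h_j/h_i)\operatorname{osc}_{z_i}f)$ on $E_{z_j}$. Now apply the first estimate of (5) to $g-g(\lambda)$. ∎

### 3.3 Analysis of EstAll

Fix an epoch $t$, and let $J$ be the largest integer with $h_J^2\ge\eta$. EstAll has a budget parameter $N$ and does the following for each pair $(s,a)$.

> **Algorithm 2: EstAll**
>
> 1. Draw $\widetilde O(N)$ successors $s'$ and let $\mu(\lambda)$ be the empirical mean of $u_\lambda[s']$. Build the forest of Lemma 3. Attach each $\lambda\in\Lambda$ below its leaf as a node on level $J+1$, with $A_\lambda f:=f(\lambda)$.
> 2. For a node $z$ with parent $z'$, let $\Delta_z=A_z-A_{z'}$. For a root, let $\Delta_z=A_z$. Among the grid points whose path contains $z$, choose the vertices of a simplex of maximum volume in their affine hull. For each vertex $\lambda'$, call $(\Delta_zu)(\lambda')\in\mathbb R^S$ a *coefficient* of $z$.
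> 3. For $z$ on level $i\in\{1,\dots,J\}$, call a state $s'$ *active* at $z$ if $\operatorname{osc}_zu[s']>C_0h_i^2$, where $C_0$ is a constant fixed below. By sampling, find a power of two $\rho_z=\Theta(\Pr[s'\text{ active at }z]+1/\Gamma)$ that is at least this sum.
> 4. Let $c$ be a coefficient of a node on level $j$ with ancestors $z_0,\dots,z_{j-1}$. The *type* of $s'$ is the least $i\in\{1,\dots,j-1\}$ such that $s'$ is active at $z_i$, or $j$ if there is none. Split $c$ into *pieces* $c\cdot\mathbf 1[\text{type}=i]$.
> 5. Group the pieces by $(i,j)$ and, when $i<j$, by the value of $\rho_{z_i}$. Apply Lemma 2 to each group. Use $\rho=\min\{1,|Z_i|\rho_{z_i}\}$ when $i<j$, and $\rho=1$ when $i=j$.
> 6. For each $\lambda$, combine the estimates using $u_\lambda=\sum_{j=0}^{J+1}(\Delta_{z_j}u)(\lambda)$. Subtract the error bars of all the pieces used, and call the result $x_\lambda[s,a]$.

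The simplex in Step 2 is a barycentric spanner [AK08]. By maximality, each grid point below $z$ is an affine combination of its vertices with weights in $[-1,1]$. Thus $u_\lambda$ is a combination of $O(T^2)$ pieces with weights in $[-1,1]$. There are $\widetilde O(1)$ groups, so EstAll makes $\widetilde O(N)$ queries per pair.

**Proposition 1.** *Suppose that $u$ is regular, that $\|u_\lambda-V_\lambda\|\le\eta$ on $\mathcal B_{t-1}$, and that $N\ge\max\{\Gamma^2,\Gamma/\sqrt\eta\}$. With high probability, for every $\lambda\in\Lambda$ and every policy $\pi$ optimal for $\lambda$, we have $x_\lambda\le Pu_\lambda$ and*
$$\Phi_\pi(Pu_\lambda-x_\lambda)\lesssim\Big(\frac{\Gamma^\alpha}N\Big)^{1/\theta}+\frac{\Gamma\eta}{\sqrt N}+\sqrt{\frac{\Gamma\eta^{3/2}}N}. \tag{6}$$

*Proof.* When the error bars are valid, $Pu_\lambda-x_\lambda$ lies between zero and twice their sum. It remains to bound them. Fix $\lambda$ and $\pi$, and suppress the pair $(s,a)$ from the notation. The cells lie within distance $1$ of $\Lambda$, and hence in $\mathcal B_{t-1}$.

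Put $R_y=V_{\lambda+y}-V^\pi_{\lambda+y}$. This vector is $\pi$-excessive, with entries $O(|y|)$. Moreover, $R_y+R_{-y}$ is the second difference of $V$ at $\lambda$.

For $|y|\le h_i$, the second difference of $u$ lies in $[0,O(h_i)]$ and is within $4\eta\le4h_i^2$ of that of $V$. Apply the multiplicative Chernoff bound on an $h_i^2$-net, using $N\ge1/h_J$. With high probability,
$$h_i^2+D(\lambda,y)=\Theta\big(h_i^2+P(R_y+R_{-y})\big)\qquad\text{for all }i\le J,\ |y|\le h_i. \tag{7}$$
In particular, $PR_y=O(h_j^2)$ for $y\in K_j(\lambda)$.

*Step 1: a quantity that sums to $\lesssim1$ along trajectories.* Let $W_l\in[0,1]^S$ be the value of $\pi$ under the reward $r_l/\Gamma$. For a successor $s'$, define
$$\xi_j=h_j^{-2}\operatorname{avg}_{y\in K_j(\lambda)}|R_y[s']-PR_y|,\qquad \xi=\sum_{j\le J}\xi_j+\sum_{l\le k}|W_l[s']-PW_l|.$$
Let $\chi[s,a]=1/\Gamma+\mathbb E_{s'}\varphi(\xi)$. We claim that
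$$\Phi_\pi\chi\lesssim1. \tag{8}$$
By the properties of $\varphi$, it suffices to treat each summand of $\xi$ separately. Lemma 1 with a one-point index set handles each $W_l$. For $\xi_j$, index by the ball $|y|\le h_j$ and consider the excessive vectors
$$Y_y=\sum_{i\le j}h_i^{-2}\big(R_{(h_i/h_j)y}+R_{-(h_i/h_j)y}\big),\qquad X_y=Y_y+h_j^{-2}R_y.$$
They satisfy $Y_y\le X_y\le2Y_y=O(1/h_j)$. By (7), $PX_y\lesssim1$ on $K_j(\lambda)$.

Let $\|y\|_K$ be the norm with unit ball $K_j(\lambda)$. If $|y|\le h_j$ and $\|y\|_K>1$, then convexity gives $D(\lambda,(h_i/h_j)y)\ge\|y\|_Kh_i^2$ for some $i$. So (7) gives $1+PY_y=\Omega(\max\{1,\|y\|_K\})$, and therefore
$$\int_{|y|\le h_j}(1+PY_y)^{-(m+1)}dy=O(\operatorname{vol}K_j(\lambda)).$$
Apply Lemma 1 to both $X$ and $Y$ with $b=m+1$. In each case, $\nu_{s,a}$ has Lebesgue density $\gtrsim1/\operatorname{vol}K_j(\lambda)$ on $K_j(\lambda)$, and the denominator inside $\varphi$ is $\lesssim1$ there. Since $h_j^{-2}R_y=X_y-Y_y$, Jensen's inequality gives $\Phi_\pi\mathbb E\varphi(\xi_j)\lesssim1$. This proves (8).

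*Step 2: the sizes of the pieces.* Let $c$ be a coefficient on level $j$ of the path of $\lambda$. Write $u=V^\pi+R+O(\eta)$. The operator $\Delta_z$ annihilates the affine part $V^\pi$ when $j\ge1$. When $j=0$, that part is a bounded combination of the $W_l$. So (2) and (5) give a number $\bar c$, independent of $s'$, with
$$c[s']=\bar c+O(h_j^2\xi+\eta),\qquad|\bar c|=O(h_j^2). \tag{9}$$

In the same way, $\operatorname{osc}_{z_i}u[s']\le C_1h_i^2(1+\xi)$ for a constant $C_1$. We take $C_0=2C_1$. A state that is active anywhere on the path then has $\xi>1$. Since $\Pr[\xi>1]\le2\chi$, we get $\rho_{z_i}=O(\chi)$.

If $s'$ has type $i\ge1$, then $\operatorname{osc}_{z_{i-1}}u[s']=O(h_{i-1}^2)$. (For $i=1$, this holds because $u$ is bounded.) Apply Lemma 4 at the vertex $\lambda'$ that defines $c$, which has the same ancestors. This shows that the piece of type $i$ is bounded by $B=O(h_ih_j)$. The bound is immediate for $i=j=0$.

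For $i<j$, the piece is supported on $\{\xi>1\}$, where (9) bounds it by $O(h_j^2\xi)$. Its second moment is therefore $O(h_ih_j^3\chi)$.

For $i=j$, the piece differs from $\bar c$ by $O(h_j^2\xi+\eta)$ when $\xi\le1$, and by $O(h_j^2)$ always. Its variance is therefore $O(h_j^4\chi+\eta^2)$.

In both cases $B^2/N=O(h_ih_j^3\chi)$, because $Nh_j=\Omega(\Gamma)$ and $\chi\ge1/\Gamma$.

*Step 3: summing the error bars.* Put $\bar\rho=\min\{1,h_i^{-m}\chi\}$. For $j\le J$, Lemma 2 gives
$$\beta\lesssim\sqrt{h_ih_j^3\chi}\ \min\Big\{\frac{h_j^{-m/2}}N,\ \frac{\bar\rho^{1/4}}{\sqrt N}\Big\}+\frac\eta{\sqrt N}. \tag{10}$$
This also holds for $i=j$, where the algorithm uses $\rho=1$. Indeed, if $\bar\rho<1$ in that case, then $h_j^{-m}\le\Gamma$. As $N\ge\Gamma^2$ and $\bar\rho\ge1/\Gamma$, the first entry of the minimum is then the smaller one.

If $m\le3$, the main term of (10) is at most $\sqrt\chi/N$, and we put $\tau=0$. If $m>3$, bound the minimum by the geometric mean of its entries with weights $3/m$ and $1-3/m$. The powers of $h_j$ cancel, leaving
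$$\sqrt{h_i\chi}\ \bar\rho^{\frac{m-3}{4m}}N^{-1/\theta}\le\chi^{1/2+\tau}N^{-1/\theta},\qquad\tau=\min\Big\{\frac{m-3}{4m},\frac1{2m}\Big\}.$$
The inequality uses $\bar\rho^{(m-3)/(4m)}\le(h_i^{-m}\chi)^\tau$ and $m\tau\le1/2$.

In all cases $1/2-\tau=\alpha/\theta$. By (8) and Jensen's inequality, $\Phi_\pi\chi^{1/2+\tau}\lesssim\Gamma^{\alpha/\theta}$. This gives the first term of (6), and the term $\eta/\sqrt N$ in (10) gives the second.

On level $J+1$ we use only the second entry of the minimum in Lemma 2. It gives $\beta\lesssim\sqrt{\eta^{3/2}\chi/N}+\eta/\sqrt N$, which accounts for the third term. ∎

### 3.4 Analysis of SolveAll

Set $N=T^{C_2}(N_k+\Gamma^2)$ for a large constant $C_2$. In every epoch, $\eta\ge\epsilon/(4k\Gamma)$ and
$$\Gamma/\sqrt\eta\le\Gamma^{3/2}+\sqrt\Gamma/\eta=O(N_k+\Gamma^2).$$
So $N$ meets the requirement of Proposition 1, and (6) becomes
$$\Phi_\pi(Pu_\lambda-x_\lambda)\le\eta/100. \tag{11}$$

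**Proposition 2.** *Under the hypotheses of Proposition 1 and with this $N$, the following holds with high probability for all $\lambda\in\Lambda$:*
$$\|\hat q_\lambda-Q_\lambda\|\le\eta/8,\qquad\|V_\lambda-V_\lambda^{\hat\pi_\lambda}\|\le\eta/8.$$

*Proof.* Drop $\lambda$ from the notation and let $\zeta=\|(P-\hat P)(\hat v-u)\|$. The equation in Step (d) is a discounted Bellman equation, so it has a unique solution, and $\|\hat v\|=O(\Gamma)$.

For a state $s$ and a number $y$, let $\hat v^{s,y}$ solve the same equations with the one at $s$ replaced by $v[s]=y$. This vector is independent of the samples of $\hat P$ drawn at $s$. It is $1$-Lipschitz in $y$, and it equals $\hat v$ when $y=\hat v[s]$. Apply Hoeffding's inequality to $\hat v^{s,y}-u$ for all $y$ in a net of spacing $\eta/(400\Gamma)$. With $\widetilde O(\Gamma^2)$ samples, this gives
$$\Gamma\zeta\le(\|\hat v-u\|+\eta)/100. \tag{12}$$

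Since $x\le Pu$, the equation for $\hat q$ implies
$$\bar r+\gamma P\hat v-(Pu-x)-\zeta\ \le\ \hat q\ \le\ \bar r+\gamma P\hat v+\zeta.$$
We have $P^\pi\hat q\le P\hat v=P^{\hat\pi}\hat q$, where $\pi$ is optimal. Together with (11), this yields
$$Q-\eta/100-\Gamma\zeta\ \le\ \hat q\ \le\ Q^{\hat\pi}+\Gamma\zeta\ \le\ Q+\Gamma\zeta.$$
Hence $\|\hat v-u\|\le1.01\eta+\Gamma\zeta$, and (12) gives $\Gamma\zeta\le\eta/40$. This proves the first claim. The second follows from $V^{\hat\pi}\ge\hat v-\Gamma\zeta\ge V-\eta/100-2\Gamma\zeta$. ∎

**Theorem 2 (Correctness of SolveAll).** *The output of SolveAll satisfies (1) with probability at least $1-\delta$.*

*Proof.* We show by induction that $\|u_\lambda-V_\lambda\|\le\eta$ on $\mathcal B_{t-1}$ at the start of epoch $t$. This holds for $t=1$.

By Proposition 2, $V$ itself is a valid choice in Step (e), so the algorithm does not abort. The new $u$ is within $\eta/4$ of $V$ on $\Lambda$. Both families are regular, so they are within $\eta/2$ on $\mathcal B_t$.

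In the last epoch, $\eta\le\epsilon/(2k\Gamma)$. Moving to the nearest grid point changes every value by at most $\eta/100$. Proposition 2 now gives (1). ∎

**Theorem 3 (Complexity of SolveAll).** *SolveAll makes $\widetilde O(SA(N_k+\Gamma^2))$ queries.*

*Proof.* Each of the $T$ epochs makes $\widetilde O(N+\Gamma^2)$ queries per pair. ∎

## 4 Lower Bounds

For one reward, policies and values require $\Omega(S\sqrt A\,\Gamma^{1.5}/\epsilon)$ queries when $S,A\ge2$, $\gamma\ge0.9$ and $\epsilon<\Gamma/4$ [WSK+21, Theorem 8]. This covers the first row of Table 1. The next theorem covers the others.

**Theorem 4.** *For each $k\ge4$ there are constants $c,C>0$ with the following property. Let $A\ge2$, $\gamma\ge0.9$, $\epsilon\le c$ and $S\ge CN_k$. A quantum algorithm that succeeds for all weightings with probability $2/3$ needs*

1. *$\widetilde\Omega(SN_k)$ queries to find the policies;*
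2. *$\Omega(S\sqrt\Gamma\,(\Gamma/\epsilon)^\theta)$ queries to find the values;*
3. *$\Omega(SA(\Gamma/\epsilon)^\theta)$ queries to find the Q-functions.*

*Remark.* We do not use the bound $\Omega(SA\Gamma^{1.5}/\epsilon)$ for $q^*$ stated in [WSK+21], because it cannot hold when $A\gg\Gamma^3$. Their algorithm SolveMdp2, followed by one round of mean estimation, computes $q^*$ with $\widetilde O(S\sqrt A\,\Gamma^3/\epsilon+SA\Gamma/\epsilon)$ queries.

We first encode bits in ridge functions. Let $M$ be a multiple of $8m$, and write $y=(y_1,y')\in[0,1]^m$. For $i=(j,\nu)$ with $1\le j\le M/4$ and $\nu\in\{0,\dots,M/(8m)-1\}^{m-1}$, define
$$x_i(y)=y_1-\frac{2j+4\langle\nu,y'\rangle}M,$$
$$\phi_i=\tfrac12\big|x_i-\tfrac1M\big|+\tfrac12\big|x_i+\tfrac1M\big|-|x_i|=\big(\tfrac1M-|x_i|\big)_+ .$$
There are $n=\Theta(M^m)$ indices. For $b\in\{\pm1\}^n$, put $F_b=\frac1{2n}\sum_ib_i\phi_i$. Let $\sigma=(M^3n)^{-1/2}$. Since $m\ge3$, we have $n=\Theta(\sigma^{-\theta})$.

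**Lemma 5.** *If $b$ and $b'$ differ in a fraction $f$ of their positions, then $\|F_b-F_{b'}\|_{L^2}^2=\Omega(f\sigma^2)$. For uniformly random $b$ and every $y$, we have $\mathbb EF_b(y)^4=O(\sigma^4)$.*

*Proof.* As a function of $y_1$, each $\phi_i$ is supported in $[0,1]$. Its Fourier coefficient at an integer $\omega$ is
$$M^{-2}\Big(\frac{\sin(\pi\omega/M)}{\pi\omega/M}\Big)^2\exp\big(-2\pi\mathrm i\,\omega(2j+4\langle\nu,y'\rangle)/M\big).$$
In Parseval's identity, keep only the frequencies $M/4\le\omega<3M/4$, where the sine factor is bounded below. For each such $\omega$, restrict $y'$ to $[0,M/(4\omega)]^{m-1}$. This is a subcube of volume $\Omega(1)$ on which different $\nu$ give orthogonal exponentials. Summing over the $M/2$ frequencies then makes different $j$ orthogonal. Hence $\|\sum_ic_i\phi_i\|_{L^2}^2=\Omega(M^{-3}|c|^2)$ for every real vector $c$, which gives the first claim.

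At any point, only $O(M^{m-1})$ of the $\phi_i$ are nonzero, and each is at most $1/M$. So $\mathbb EF_b(y)^2=O(\sigma^2)$. The fourth moment of a sum with random signs is at most three times the square of its second moment. ∎

We next make the bits costly to read. A *hidden bit* is a string of length $2B$ containing a single $1$, and its value is the half in which the $1$ lies. A *block* consists of $n$ hidden bits.

**Lemma 6.** *There is a constant $c_1>0$ with the following property. Suppose that an algorithm is given $\ell$ uniformly random blocks. Suppose that, with probability at least $0.65$, it outputs one function $\hat F$ per block such that the average of $\|\hat F-F_b\|_{L^2}^2$ over the blocks is at most $c_1\sigma^2$. Then it makes $\Omega(\ell n\sqrt B)$ queries to the strings.*

*Proof.* Any input can be made uniform by randomly shifting and swapping the halves of each string. This changes the bits in a known way.

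For each block, choose the $\hat b$ for which $F_{\hat b}$ is closest to $\hat F$. By Lemma 5, only an $O(c_1)$ fraction of all the bits are wrong. A bit can be checked exactly with $O(\sqrt B)$ queries, so all the errors can be found with $O(\sqrt{c_1}\,\ell n\sqrt B)$ queries. We thus obtain the parity of all the bits with probability at least $0.6$.

For the parity problem, relate two inputs if they differ by moving one $1$ to the other half of its string. Each input has $\ell nB$ neighbors. At a position where two neighbors differ, one of them has $B$ neighbors that change this position and the other has one. The adversary bound [Amb02] is therefore $\Omega(\ell nB/\sqrt B)$. The lemma follows by taking $c_1$ small. ∎

*Proof of Theorem 4.* To *probe* a block, choose an index $i$ and a position of its string uniformly, and read that position. If it holds $0$, the probe fails. Otherwise the position reveals $b_i$. The probe then returns the ridge $|x_i|$ if $b_i=-1$, and a random one of $|x_i\pm1/M|$ if $b_i=1$.

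A probe succeeds with probability $1/(2B)$. Given success, the mean of the returned ridge is a known function plus $F_b$. All unknown transitions below are probes, so a call to $\mathcal G$ or its inverse costs $O(1)$ string queries.

In this proof we use the weightings $w=(\lambda/m,\,1-\sum_i\lambda_i/m)$ for $\lambda\in[0,1]^m$. Then $1/2$ plus any affine function of $\lambda$ with small enough coefficients is an allowed reward.

*Parts 2 and 3.* Represent each ridge $|x|$ by an absorbing state with two actions, whose rewards are $1/2\pm c'x(\lambda)$ for a small constant $c'$. Its value is $\Gamma(1/2+c'|x(\lambda)|)$. These $3n$ states are shared by all the blocks.

For part 2, take $B=\lceil\Gamma\rceil$. Each of $\Omega(S)$ further states probes its own block and stays in place on failure. For part 3, take $B=1$. Each action of these states probes its own block and moves to a fixed sink on failure.

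In both cases, the quantity to be estimated is a known function plus a known $\Theta(\Gamma)$ multiple of $F_b(\lambda)$. Choose $\sigma$ to be a large enough constant times $\epsilon/\Gamma$, and apply Lemma 6.

*Part 1: the MDP.* Time is divided into rounds of $d=\lceil\log_2\Gamma\rceil+3$ steps. Let $\bar\gamma=\gamma^d=\Omega(1)$ and $H=1/(1-\bar\gamma)$, so that $\Gamma/d\le H\le\Gamma$.

Divide $[0,1]^m$ into $g=a^{-m}\le H$ cubes of side $a$. For the cube with center $z$, let $L_z(\lambda)=2\langle z,\lambda\rangle-|z|^2$. The *core* of the cube is the concentric cube of side $a/2$. Let $y_z$ be the affine map that rescales the core to $[0,1]^m$. Put $B=\lceil2H/g\rceil$ and $H'=2Bg\in[4H,6H]$.

Let $K$ be a large integer constant. The *thresholds* are the multiples $\tau$ of $\sigma/K$ in $[-K\sigma,K\sigma]$. There are $\Omega(S)$ *families*, each holding one block for every cube, and there is one *test state* for each family and threshold. A round proceeds as follows, where $c_0$ is a small constant.

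1. At a hub, the agent picks a cube $z$ and receives $(1-\bar\gamma)L_z(\lambda)$. The discount $\bar\gamma$ is applied, and the agent moves to a uniformly random test state.
2. The test state has two actions. The *hidden* action picks a uniformly random cube and probes its block in the state's family. The *reference* action does the same with a fresh random bit in place of $b_i$, and also pays $c_0a^2\tau/H'$.
3. After a failed probe, the agent returns to the hub. If the probe returns the ridge $|x|$ for cube $z$, the agent may return to the hub, or it may exit with the final payoff $L_z(\lambda)+c_0a^2\big(1+|x(y_z(\lambda))|\big)$.

This process can be realized as an MDP with two actions. The hub is a binary tree, and each exit is an absorbing state with two affine rewards, as above. Each state has a fixed position in the round, so discounting within a round is offset by constant factors in the rewards. Multiply all payoffs by a small constant times $H$, and add $1/2$ to every reward. An $\epsilon$-optimal policy is then $\eta$-optimal for the process just described, with $\eta=\Theta(\epsilon/H)$.

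Choose $M$ as large as possible subject to $\sigma\ge K^5\eta/a^2$. Since $a^2\ge1/H$ and $\epsilon\le c$, we may assume that $K\sigma\le1$ and $\eta\le\bar\gamma a^2/4$.

*Part 1: what a good policy reveals.* Fix $\lambda$ in the core of cube $z$. For $z'\ne z$, we have $L_z(\lambda)-L_{z'}(\lambda)\ge|z-z'|^2/2$. Subtract $L_z(\lambda)$ from every exit payoff and $(1-\bar\gamma)L_z(\lambda)$ from every hub reward. This shifts the value of every policy by the same amount.

The best hub reward is now $0$, and exits in cube $z$ pay between $c_0a^2$ and $2c_0a^2$. In another cube $z'$, the term involving $c_0$ is $O(c_0|z-z'|^2)$. So for small $c_0$, exits in other cubes pay at most $-a^2/4$.

The optimal value of the hub therefore lies between $0$ and $3c_0a^2H/H'<c_0a^2$. It follows that exiting is optimal in cube $z$, and loses at least $a^2/4$ in any other cube. At a test state, the hidden action is better than the reference action by exactly
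$$\frac{c_0a^2}{H'}\big(F_b(y)-\tau\big),\qquad y=y_z(\lambda),$$
where $b$ is the family's block for cube $z$.

Take an $\eta$-optimal policy. Call a threshold *wrong* for a family if the policy takes the worse action at the corresponding test state. Let $\Delta$ be the policy's mean loss at a test state, and let $p_0$ be its probability per round of exiting in a cube other than $z$. Its total exit probability per round is at most $p_0+1/H'$. Summing the discounted losses over rounds gives
$$\eta\ \ge\ \frac{\bar\gamma(\Delta+p_0a^2/4)}{2/H+p_0}.$$
Since $\eta\le\bar\gamma a^2/4$, we get $\Delta=O(\eta/H)$. Thus, on average over families,
$$\sum_{\tau\text{ wrong}}|F_b(y)-\tau|=O(K^2\eta/a^2)=O(\sigma/K^3). \tag{13}$$

Define $\hat F(y)$ to be $-K\sigma$ plus $\sigma/K$ times the number of thresholds at which the policy takes the hidden action. Let $\bar F$ be $F_b$ clipped to $[-K\sigma,K\sigma]$. At most two thresholds are closer than $\sigma/K$ to $F_b(y)$, so
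$$|\hat F(y)-\bar F(y)|\le\min\Big\{3K\sigma,\ \frac{3\sigma}K+\sum_{\tau\text{ wrong}}|F_b(y)-\tau|\Big\}.$$
By (13), the mean of $(\hat F-\bar F)^2$ over blocks and over $y$ is $O(\sigma^2/K^2)$.

Also $(F_b-\bar F)^2\le F_b^4/(K\sigma)^2$. By Lemma 5 and Markov's inequality, the mean of this error is $O(\sigma^2/K^2)$ with probability $0.99$. For large $K$, Lemma 6 therefore applies, and the number of queries is
$$\Omega\big(Sgn\sqrt B\big)=\Omega\big(S\sqrt{gH}\,(g^{-2/m}H/\epsilon)^\theta\big).$$

The choice $g=1$ gives $S\sqrt H\,(H/\epsilon)^\theta$. The choice $g=\lfloor H^{1/m}\rfloor^m$ gives $SH^{(m-1)/(m+3)}(H/\epsilon)^\theta$. The larger of the two is $\widetilde\Omega(SN_k)$. In both cases, the states other than the test states number $O(gn+\Gamma)=O(N_k)$, so the MDP fits within $S$ states. ∎

## 5 Conclusion

For every fixed number of objectives, we have found how the quantum cost of computing policies for all weightings depends on the accuracy and the horizon. Some quantum advantage remains for every $k$, although both exponents approach their classical values as $k$ grows. Three questions remain open.

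1. What is the dependence on $A$? Quantum search over actions helps for one reward, but different weightings may need different searches.
2. Are values easier than policies when $k\ge7$? Our stronger lower bound uses the agent's individual decisions, while the value function reveals only their average effect.
3. Can the additive term $SA\Gamma^2$ be removed for several objectives, and what is the complexity when $S$ is smaller than $N_k$?
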